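# Eigengaps from Extremely Compressed Measurements: The Price of Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the eigengap of $n$ vectors in $\mathbb R^d$ when each vector is held by a sensor that takes a constant number of linear measurements, and the sensors share $s$ random bits. We find the limiting minimax error over all such sensing schemes. It is a staircase: with $D=d/2^s$, the $r$th power sum of the spectrum becomes visible at $n\asymp D^{1-1/r}$, and between thresholds the error equals the ambiguity left by the visible power sums. For the eigengap, the error on the $r$th step is $\Theta(r^{-3}\log^2r)$. An optimal scheme takes one measurement per sensor and relies on sensors choosing the same sketch by accident. Independent uniform projections, in contrast, are no better than guessing when $n=o(d)$.

## 1 Introduction

The eigengap $\gamma_k$ of a covariance matrix tells us whether its $k$-dimensional principal subspace is well defined and how hard that subspace is to estimate. One needs it both to choose a target rank and to turn a perturbation bound into an error bar.

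Krishnamurthy, Azizyan and Singh [1] showed that a principal subspace can be learned from two measurements per vector, if the vectors are compressed by independent random projections. In a sensor network, this independence means that the sensors need not agree on a random operator before measuring. Their error bound is proportional to $1/\gamma_k$. Their later covariance estimator [2] recovers $\gamma_k$ itself once $n\gg d\log d$.

Synchronized sensors can find the eigengap far sooner. A common random sketch of constant dimension preserves all eigenvalues up to a small additive error [3, 4], so the number of sensors need not grow with $d$. We ask what happens in between. How much of the spectrum can a network of sublinear size learn when it shares little or no randomness?

We answer this question exactly in the high-dimensional limit. Sensors that choose sketches privately from a fixed codebook occasionally collide, and $r$ colliding sensors can estimate $\operatorname{tr}\Sigma^r$. Our main result is that no other way of choosing linear measurements does better in the worst case.

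Two consequences illustrate the result. For data that are nearly of rank $k$, the threshold for estimating $\gamma_k$ without synchronization is $d^{1-1/k}$ sensors. For general bounded data, the threshold for error $\epsilon$ is
$$d^{\,1-\Theta(\epsilon^{1/3}/\log^{2/3}(1/\epsilon))}.$$
In both cases each shared bit has the same effect as halving $d$.

## 2 Results

Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary fixed vectors with $\|x_t\|\le1$. This is the model of [1], with its norm bound scaled to one. The spectrum of $\Sigma=\frac1n\sum_tx_tx_t^T$ belongs to the set $\Lambda$ of nonincreasing, nonnegative, finitely supported sequences with sum at most one. For $\lambda\in\Lambda$ write
$$p_j(\lambda)=\sum_i\lambda_i^j,\qquad \gamma_k(\lambda)=\lambda_k-\lambda_{k+1}.$$
We estimate a function $F:\Lambda\to\mathbb R$ that is Lipschitz in the supremum norm, such as $\gamma_k$ or $\lambda_k$.

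A **scheme with $s$ shared bits** draws a seed taking at most $2^s$ values. Given the seed, the sensors independently draw matrices $A_t\in\mathbb R^{d\times m}$, from arbitrary distributions that may depend on $t$. The fusion center sees the seed, all private coins, and the measurements $y_t=A_t^Tx_t$. We assume $D=d/2^s\ge1$. The minimax risk is
$$R(F)=\inf_{\text{scheme},\,\hat F}\ \sup_{x_1,\dots,x_n}\mathbb E\,|\hat F-F(\lambda(\Sigma))|.$$
In all limits $n\to\infty$, the parameters $d,s$ may vary with $n$, and $m,r,F$ are fixed. We write $a\ll b$ for $a/b\to0$.

The risk is governed by the error that remains when the first $r$ power sums are known exactly:
$$\omega_r(F)=\tfrac12\sup\big\{|F(\lambda)-F(\lambda')|:\ \lambda,\lambda'\in\Lambda,\ \ p_j(\lambda)=p_j(\lambda')\text{ for }1\le j\le r\big\}.$$

Our algorithm has an accuracy parameter $h$. It uses a fixed codebook of $h\times d$ matrices $S_\ell$, divided into $2^s$ blocks of size $\lceil C_hD\rceil$. The codebook and the constant $C_h$ come from Lemma 7.

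> **Algorithm 1: Spectrum estimation by collisions**
>
> **Input:** order $r$, sketch dimension $h$.
>
> 1. The seed selects a uniformly random block.
> 2. Sensor $t$ draws an index $\ell_t$ uniformly from that block, draws $u_t\sim N(0,I_h)$, and measures $y_t=u_t^TS_{\ell_t}x_t$.
> 3. The center forms $\hat C_t=\frac12y_t^2(u_tu_t^T-I_h)$.
> 4. It orders the sensors at random and forms $N=h^{2r+1}$ groups of size $\lfloor n/N\rfloor$. It scans each group until some index has appeared $r$ times, at sensors $t_1,\dots,t_r$.
> 5. For $j\le r$, it lets $\hat p_j$ be the average over groups of $\operatorname{tr}(\hat C_{t_1}\cdots\hat C_{t_j})$.
>
> **Output:** the midpoint of the range of $F$ on $\{\lambda\in\Lambda:\max_{j\le r}|p_j(\lambda)-\hat p_j|\le h^{-1/5}\}$. If a scan fails or this set is empty, output $F(0)$.

Each sensor sends an index of $\log_2D+O_h(1)$ bits and $h+1$ real numbers. The final optimization does not involve $n$ or $d$.

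**Theorem 1.** *Fix $m,r\ge1$.*

*(a) If $n\gg D^{1-1/r}$, then $\limsup R(F)\le\omega_r(F)$. Algorithm 1 approaches this bound as $h$ grows.*

*(b) If $n\ll D^{1-1/(r+1)}$, then $\liminf R(F)\ge\omega_r(F)$.*

*In particular,*
$$D^{1-1/r}\ll n\ll D^{1-1/(r+1)}\quad\Longrightarrow\quad R(F)\to\omega_r(F).$$

The next theorem evaluates this limit for eigengaps and eigenvalues.

**Theorem 2.** *For each $k\ge1$ there are $c_k,C_k>0$ such that, for all $r\ge2$ and $F\in\{\gamma_k,\lambda_k\}$,*
$$c_k\frac{\log^2r}{r^3}\le\omega_r(F)\le C_k\frac{\log^2r}{r^3}.$$

We discuss these results before proving them.

Let $r(\epsilon)$ be the least $r$ with $\omega_r(\gamma_k)<\epsilon$. Theorem 1 places the threshold for error below $\epsilon$ at $n\asymp D^{1-1/r(\epsilon)}$, with no logarithmic factor in $D$. Theorem 2 gives $r(\epsilon)\asymp_k(\epsilon^{-1}\log^2(1/\epsilon))^{1/3}$ for small $\epsilon$. For data close to rank $k$, the staircase ends at its $k$th step.

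**Corollary 3.** *Let $k\ge2$, and let $R_\tau$ be the minimax risk for $\gamma_k$ over data with $\sum_{i>k}\lambda_i\le\tau$. If $n\gg D^{1-1/k}$, then $\lim_{\tau\downarrow0}\limsup R_\tau=0$. If $n\ll D^{1-1/k}$, then $\liminf R_\tau\ge c'_k$ for every $\tau>0$, where $c_k'>0$ depends only on $k$.*

The measurements used in [1, 2] do not descend the staircase at all.

**Proposition 4.** *If the sensors use independent uniformly random $m$-dimensional projections and $n\ll d$, the minimax risk for $\gamma_k$ tends to $1/(2k)$. This is the risk of the constant guess $1/(2k)$.*

The closest earlier result on limited shared randomness is that of Acharya, Canonne, Han, Sun and Tyagi [5]. They show that $s$ shared bits effectively shrink the alphabet by $2^s$ in distributed identity testing of discrete distributions. Our codebook is a Euclidean version of their domain compression, in the spirit of Newman [6]. Hiding the signal in the least measured directions follows Acharya, Canonne and Tyagi [7]. Replacing shared coins by collisions is familiar from simultaneous message protocols [8], and Kong and Valiant [9] estimate power sums by products around cycles.

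The exponents $1-1/r$ also occur in moment-matching lower bounds for symmetric properties of discrete distributions [10, 11]. There, symmetry reduces the data to collision counts at the outset. Here the sensors choose their measurements, which may overlap weakly, strongly, or at many scales at once, and the outcomes are exact real numbers. The main work is to show that none of this helps. The following nonasymptotic bound does so, using only the second moment of the design.

**Lemma 5.** *Let $K\ge r+1$ and $\eta\in(0,1)$. Let $\lambda,\lambda'$ be nonincreasing probability vectors in $\mathbb R^K$ with the same $p_1,\dots,p_r$, and put*
$$\rho_\lambda=(1-\eta)\sum_i\lambda_i\delta_{e_i}+\eta\,\mathrm{Unif}(\mathbb S^{K-1}).$$
*Let $A_1,\dots,A_n$ be independent random $d'\times m$ matrices with $\|A_t\|\le1$ and $\sum_t\mathbb EA_tA_t^T\preceq\delta I$. Let $P_\lambda$ be the law of $(A_t,y_t)_{t\le n}$, where*
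$$y_t=A_t^TWc_t+\sqrt\eta\,g_t.$$
*Here $W\in\mathbb R^{d'\times K}$ and $g_t\in\mathbb R^m$ are standard Gaussian, $c_t\sim\rho_\lambda$, and all variables are independent. Then*
$$\mathrm{TV}(P_\lambda,P_{\lambda'})\le C\sqrt{n\delta^r},$$
*where $C$ depends only on $\lambda,\lambda',K,r,m,\eta$.*

**Proof of Theorem 1.** Part (a) is proved in Appendix C. We prove (b).

Replacing $A_t$ by an orthonormal basis of an $m$-dimensional space containing its columns can only help the estimator. So assume $A_t^TA_t=I_m$. The matrix
$$M=\sum_{\text{seed values }\sigma}\ \sum_t\mathbb E[A_tA_t^T\mid\sigma]$$
has trace at most $2^snm$. Hence $d'\ge d/2$ of its eigenvalues are at most $\delta=2nm/D$. Let the columns of $V\in\mathbb R^{d\times d'}$ be corresponding orthonormal eigenvectors. Given any value of the seed, the matrices $V^TA_t$ satisfy the hypotheses of Lemma 5.

Fix distinct $\lambda,\lambda'\in\Lambda$ with the same $p_1,\dots,p_r$, written as vectors of a common length $K\ge r+1$. Under the first hypothesis, draw
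$$x_t=\sqrt{\frac{p_1}{(1+3\eta)d'}}\,\big(VWc_t+\sqrt\eta\,\tilde g_t\big),\qquad c_t\sim\rho_{\lambda/p_1},\quad\tilde g_t\sim N(0,I_d).\tag{1}$$
Under the second, use $\lambda'$. Given the seed and the $A_t$, the private coins carry no further information. By Lemma 5, the two laws of the observations are at total variation distance $O(\sqrt{n^{r+1}/D^r})\to0$.

The Gaussian vector in parentheses in (1) has expected squared norm at most $(1+2\eta)d'$. Since $n\ll d$, all the $x_t$ lie in the unit ball with probability tending to one. Moreover, in probability,
$$\frac{W^TW}{d'}\to I,\qquad \frac1n\sum_tc_tc_t^T\to\frac{1-\eta}{p_1}\operatorname{diag}\lambda+\frac\eta KI,\qquad \frac{\|[\tilde g_1\cdots\tilde g_n]\|}{\sqrt{nd'}}\to0.$$
By Weyl's inequality, the spectrum of $\Sigma$ is within $O(\eta)+o_P(1)$ of $\lambda$ in the supremum norm. The same holds for $\lambda'$ under the second hypothesis.

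Since $F$ is bounded, we may take $\hat F$ bounded. Le Cam's two-point argument gives, uniformly over schemes,
$$R(F)\ge\tfrac12|F(\lambda)-F(\lambda')|-O(\eta)-o(1).$$
Take the lower limit, let $\eta\to0$, and take the supremum over pairs. ∎

**Proof of Lemma 5.** We use Plackett's identity [12]. If $f$ is a centered Gaussian density whose positive definite covariance $\Gamma$ depends smoothly on a parameter, then $\dot f=\frac12\sum_{a,b}\dot\Gamma_{ab}\partial_a\partial_bf$. We also use the following fact, proved in Appendix B.

**Lemma 6.** *The vectors $\lambda,\lambda'$ are joined by an absolutely continuous path of probability vectors along which $p_1,\dots,p_r$ are constant.*

The idea is to differentiate the law of the observations along this path. The derivative singles out one sensor. We rotate the vectors $c_t$ of the singled-out sensors rigidly to a uniformly random position. The endpoint of the rotation contributes nothing, because the power sums are constant. The rotation itself produces a term linking one more sensor, and each link costs a factor $\sqrt\delta$. This resembles the tree expansions of statistical mechanics [13] and the iterated Gaussian integration by parts of Nourdin and Peccati [14].

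*Setup.* Write a dot for the derivative along the path. At almost every point,
$$\sum_i\dot\lambda_i\lambda_i^{j-1}=0\qquad(1\le j\le r).\tag{2}$$
Fix such a point, write $\rho=\rho_\lambda$, and condition on the $A_t$. Given $c=(c_1,\dots,c_n)$, the vector $y$ has a centered Gaussian density $f_c$ with covariance blocks $\langle c_t,c_{t'}\rangle A_t^TA_{t'}+\eta\mathbf 1_{t=t'}I$. For $t\ne t'$, Plackett's identity says that differentiating $f_c$ in $\langle c_t,c_{t'}\rangle$ amounts to applying
$$\mathcal L_{tt'}=\nabla_{y_t}^TA_t^TA_{t'}\nabla_{y_{t'}}.$$

Let $f=\int f_c\,d\rho^{\otimes n}$. For a tuple $T=(t_0,\dots,t_q)$ of distinct sensors and unit vectors $v=(v_0,\dots,v_q)$, let $f_{T,v}$ be the density obtained by setting $c_{t_j}=v_j$ and integrating the other $c_t$ against $\rho$.

Let $H$ be the principal logarithm of a Haar rotation in $SO(K)$. It is skew-symmetric, has norm at most $\pi$, and has a law invariant under conjugation by $SO(K)$. Applying $e^{\theta H}$ to all of $v$ preserves the inner products within $v$. Therefore
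$$f_{T,v}=f_{T,e^Hv}-\sum_{t\notin T}\sum_{l=0}^q\int_0^1\!\!\int\langle He^{\theta H}v_l,u\rangle\,\mathcal L_{t_lt}\,f_{(T,t),(e^{\theta H}v,u)}\,\rho(du)\,d\theta.\tag{3}$$

*The expansion.* Take independent copies $H_1,H_2,\dots$ of $H$ and independent uniform variables $\theta_1,\theta_2,\dots$ on $[0,1]$. Given unit vectors $u_0,u_1,\dots$, start from $v^0=(u_0)$ and $\mathcal M_{(t_0)}=\mathrm{Id}$, and define
$$v^q=(e^{\theta_qH_q}v^{q-1},u_q),\qquad \mathcal M_{(t_0,\dots,t_q)}=-\mathcal M_{(t_0,\dots,t_{q-1})}\sum_{l<q}\langle H_qv_l^q,u_q\rangle\,\mathcal L_{t_lt_q}.$$
We claim that for $0\le q\le r$,
$$\dot f=\sum_{|T|=q+1}\int\mathbb E_{H,\theta}\big[\mathcal M_Tf_{T,v^q}\big]\,\dot\rho(du_0)\,\rho(du_1)\cdots\rho(du_q).\tag{4}$$
For $q=0$ this is the product rule. To pass from $q<r$ to $q+1$, insert (3) with $H=H_{q+1}$. The second term of (3) gives exactly (4) at level $q+1$. It remains to show that, for each $T$ and $y$, the function
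$$G(u_0,\dots,u_q)=\mathbb E_{H,\theta}\big[\mathcal M_Tf_{T,\,e^{H_{q+1}}v^q}(y)\big]$$
integrates to zero against $\dot\rho\otimes\rho^{\otimes q}$.

Fix $O\in SO(K)$. Replace every $u_j$ by $Ou_j$, and replace $H_j$ by $OH_jO^T$ for $j\le q$. This leaves $\mathcal M_T$ unchanged and turns $v^q$ into $Ov^q$. The independent Haar rotation $e^{H_{q+1}}$ absorbs $O$. Thus $G$ is invariant under simultaneous rotation of its arguments.

Expand each $\rho$ into its atomic and uniform parts, and recall that $\dot\rho=(1-\eta)\sum_i\dot\lambda_i\delta_{e_i}$. Integrating out the uniform arguments leaves an invariant function of at most $r<K$ coordinate vectors. Such a function depends only on which arguments are equal. Indeed, two tuples with the same pattern differ by a permutation matrix, whose determinant can be corrected on an unused coordinate.

By Möbius inversion, this function is a linear combination, over partitions of its arguments, of indicators that the arguments are equal within each block. The integral of each indicator factors over blocks. The block containing $u_0$ has some size $j\le r$ and contributes $\sum_i\dot\lambda_i\lambda_i^{j-1}$, which vanishes by (2). This proves (4).

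*The remainder.* Take $q=r$ in (4). The operator $\mathcal M_T$ is a combination of the $r!$ operators
$$\mathcal L_T^{a}=\prod_{j=1}^r\mathcal L_{t_{a(j)}t_j},\qquad 0\le a(j)<j,$$
where each parent map $a$ describes a tree on $\{0,\dots,r\}$. The coefficients are at most $\pi^r$ in absolute value. Neither they nor $v^r$ depend on $T$ or on the $A_t$. Appendix A shows that for every $a$ and $v$,
$$\mathbb E_A\Big\|\sum_{|T|=r+1}\mathcal L_T^af_{T,v}\Big\|_{L^1}\le C\sqrt{n\delta^r},\tag{5}$$
with $C$ depending only on $K,r,m,\eta$. Hence $\mathbb E_A\|\dot f\|_{L^1}\le C\|\dot\lambda\|_1\sqrt{n\delta^r}$. Integrating along the path proves the lemma. ∎

Theorem 2 is proved in Appendix D. Corollary 3 and Proposition 4 are proved in Appendix E.

## 3 Examples

In place of simulations, we compute the first two steps exactly. With no shared randomness, the limiting risks are as follows.

| Sensing | Number of sensors | Risk for $\lambda_1$ | Risk for $\gamma_1$ |
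|---|---|---|---|
| Uniform projections | $1\ll n\ll d$ | $1/2$ | $1/2$ |
| Optimal | $1\ll n\ll d^{1/2}$ | $1/2$ | $1/2$ |
| Optimal | $d^{1/2}\ll n\ll d^{2/3}$ | $1/8$ | $1/\sqrt8$ |

The first row comes from Appendix E. For the second, compare the spectrum $(1)$ with a long flat spectrum.

For the third, note that $p_2\le\lambda_1\le\sqrt{p_2}$. Two power sums therefore confine $\lambda_1$ to an interval of length at most $1/4$. This length is approached by comparing $(\frac14,\frac14,\frac14,\frac14)$ with a spectrum that has one entry near $\frac12$ and many tiny entries.

Similarly, $p_2\le\lambda_1^2+\lambda_2(1-\lambda_1)\le(1+\gamma_1^2)/2$, so $\sqrt{(2p_2-1)_+}\le\gamma_1\le\sqrt{p_2}$. This interval has length at most $1/\sqrt2$. That length is approached by comparing $(\frac12,\frac12)$ with one entry near $1/\sqrt2$ and many tiny entries.

## 4 Conclusion

For estimating eigenvalues, unsynchronized sensors can do no better in the worst case than to synchronize by accident. This principle determines the limiting minimax error and the value of each shared bit. It also shows that independent uniform projections are polynomially suboptimal for this task.

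Several questions remain. We have not described the risk inside the critical windows $n\asymp D^{1-1/r}$, or allowed $m$ and $r$ to grow with $d$. Our hard instances have an arbitrarily small full-rank component, so the lower bound in Corollary 3 does not cover data of rank exactly $k$. Finally, our model does not let a sensor choose its later measurements after seeing its earlier ones.

## A Bounding the Remainder

We prove (5). Let $\varphi$ be the density of $N(0,\eta I_m)$, and put $B_t=A_t^TW$. Given $A$ and $W$, the $y_t$ are independent under $P_\lambda$, with densities $Q_t(y)=\int\varphi(y-B_tc)\,\rho(dc)$. Define
$$U_T=\frac{\mathcal L_T^a\prod_{j=0}^r\varphi(y_{t_j}-B_{t_j}v_j)}{\prod_{j=0}^rQ_{t_j}(y_{t_j})}.$$
Then $\mathcal L_T^af_{T,v}=\mathbb E_W[U_T\prod_tQ_t(y_t)]$. So the left side of (5) is at most $\mathbb E|\sum_TU_T|$, where the expectation is over $A$, $W$ and $y$.

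The tree touches every vertex, so $\mathcal L_T^a$ differentiates each $y_{t_j}$ at least once. Thus $U_T$ has conditional mean zero in each $y_{t_j}$ separately. It follows that $U_T$ and $U_{T'}$ are orthogonal unless $T'$ is a permutation of $T$, and
$$\mathbb E\Big(\sum_TU_T\Big)^2\le(r+1)!\sum_T\mathbb EU_T^2.\tag{6}$$

Each vertex has degree at most $r$. With $z_j=y_{t_j}-B_{t_j}v_j$, this gives
$$|U_T|\le C\prod_{j=1}^r\|A_{t_{a(j)}}^TA_{t_j}\|_F\prod_{j=0}^r\frac{(1+\|z_j\|)^r\varphi(z_j)}{Q_{t_j}(y_{t_j})}.$$

The uniform part of $\rho$ controls the denominators. For a unit vector $w$, the cap $\{c:\|c-w\|\le(1+\|B_t\|)^{-1}\}$ has uniform measure at least $C^{-1}(1+\|B_t\|)^{-K}$. On this cap $\|B_t(c-w)\|\le1$. Writing $z=y-B_tw$, we obtain
$$Q_t(y)\ge C^{-1}(1+\|B_t\|)^{-K}e^{-\|z\|/\eta}\varphi(z).$$
Consequently,
$$\int\frac{(1+\|z\|)^{2r}\varphi(z)^2}{Q_t(y)}\,dy\le C(1+\|B_t\|)^K.$$
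Given $A$, each $B_t$ is an $m\times K$ Gaussian matrix with entries of variance at most one. Hölder's inequality in $W$ now yields
$$\mathbb E[U_T^2\mid A]\le C\prod_{j=1}^r\|A_{t_{a(j)}}^TA_{t_j}\|_F^2.$$

For any fixed $d'\times m$ matrix $A$ with $\|A\|\le1$, we have $\sum_t\mathbb E\|A^TA_t\|_F^2\le m\delta$. The sensors in $T$ are distinct, hence independent. We may therefore average and sum over $t_r,t_{r-1},\dots,t_1$ in that order, and finally sum over $t_0$. This gives $\sum_T\mathbb EU_T^2\le Cn(m\delta)^r$, which with (6) proves (5). ∎

## B Connecting Two Spectra

Lemma 6 is a nonnegative version of the connectedness of Vandermonde varieties, due to Arnold, Givental and Kostov (see [15]). We include a direct proof.

The sorted nonnegative vectors in $\mathbb R^K$ with the given $p_1,\dots,p_r$ form a compact semialgebraic set. In the component containing $\lambda$, let $\nu$ be a point closest to $\lambda'$ in $\ell_1$. Suppose $\nu\ne\lambda'$.

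The nonzero step function $g(x)=\#\{i:\nu_i>x\}-\#\{i:\lambda_i'>x\}$ is orthogonal on $(0,\infty)$ to all polynomials of degree less than $r$. It therefore takes alternating nonzero signs at some points $x_0>\dots>x_r$, which we choose away from all coordinates. For each $j$, choose $i_j$ such that the open interval $I_j$ between $\nu_{i_j}$ and $\lambda'_{i_j}$ contains $x_j$. Since both vectors are sorted, $g$ has the sign of $\nu_{i_j}-\lambda'_{i_j}$ throughout $I_j$. Hence the $I_j$ are disjoint and in decreasing order.

On $I_j$, the polynomial $P(x)=\prod_{l=0}^r(x-\nu_{i_l})$ has sign $-(-1)^j\operatorname{sign}g(x_j)$, which does not depend on $j$. For small $c$ of this sign, $P-c$ has one root in each $I_j$. That root depends continuously on $c$ and tends to $\nu_{i_j}$ as $c\to0$.

Replace the $\nu_{i_j}$ by these roots and sort. By Newton's identities, $p_1,\dots,p_r$ are unchanged, so we stay in the same component. The replacement strictly reduces the distance to $\lambda'$, and sorting does not increase it. This contradicts the choice of $\nu$.

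So $\lambda$ and $\lambda'$ lie in one component. Two points of a connected semialgebraic set are joined by a continuous semialgebraic path. Its coordinates are piecewise $C^1$ and piecewise monotone, hence absolutely continuous. ∎

## C Analyzing the Algorithm

Put $\xi=h^{-1/4}$. If $S\in\mathbb R^{h\times d}$ has independent $N(0,1/h)$ entries and $x$ is a unit vector, then $\mathbb P(|\|Sx\|-1|>\xi)\le2e^{-c\sqrt h}$ for an absolute constant $c>0$. Let $\kappa=2e^{2-c\sqrt h}$, and take $h$ large enough that $\kappa<1/2$.

**Lemma 7.** *There is $C_h$ such that, whenever $L\ge C_hd$, some matrices $S_1,\dots,S_L\in\mathbb R^{h\times d}$ have the following property. For every unit vector $x$, at most $2\kappa L$ indices satisfy $|\|S_\ell x\|-1|>2\xi$.*

*Proof.* Draw independent copies of $S$. For a fixed $x$, the Chernoff bound shows that more than $\kappa L$ of them have distortion above $\xi$ with probability at most $e^{-\kappa L}$. For large $C_h$, this allows a union bound over a net of the sphere of radius $\xi\sqrt\kappa/3$. Except with probability $e^{-Lh/2}$, the stacked matrix also has norm at most $3\sqrt L$.

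Fix an outcome with both properties. If $x'$ is the net point nearest to $x$, then $\sum_\ell\|S_\ell(x-x')\|^2\le\kappa L\xi^2$. So at most $\kappa L$ further indices have $\|S_\ell(x-x')\|>\xi$. ∎

*Estimating the power sums.* Fix $h$ and let $n\gg D^{1-1/r}$. By the generalized birthday bound, $n'$ uniform draws from $b$ values contain an $r$-fold repeat with probability tending to one when $n'\gg b^{1-1/r}$. Thus all $N$ scans succeed with probability $1-o(1)$. Condition on this event.

Because the ordering is random, the selected sensors form a uniform sample without replacement, independent of the selected codebook indices. By symmetry, each selected index is uniform on the whole codebook.

Apply Lemma 7 to the vectors $x_t\pm x_{t'}$ within each selected tuple, and polarize. Except with probability $2\kappa r^2N$, each selected sketch preserves all inner products and squared norms in its tuple to within $8\xi$. This exceptional probability tends to zero as $h\to\infty$.

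Condition on such a selection. Gaussian fourth moments give $\mathbb E\hat C_t=S_{\ell_t}x_tx_t^TS_{\ell_t}^T$, and therefore
$$\mathbb E\operatorname{tr}(\hat C_{t_1}\cdots\hat C_{t_j})=\langle x_{t_1},x_{t_2}\rangle\cdots\langle x_{t_j},x_{t_1}\rangle+O_r(\xi).$$
The nuclear norm of $\hat C_t$ has second moment $O(h^2)$. So the conditional variance of $\hat p_j$ is $O_r(h^{2r}/N)=O_r(1/h)$.

As $n\to\infty$, the selected sensors become independent and uniform, up to $o(1)$ in total variation. For independent uniform sensors, the cyclic product above is bounded by one and has mean $\operatorname{tr}\Sigma^j$. Chebyshev's inequality gives, uniformly over the data,
$$\lim_{h\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\max_{j\le r}|\hat p_j-\operatorname{tr}\Sigma^j|>h^{-1/5}\Big)=0.$$

*From approximate to exact power sums.* Outside this event, the error is at most half the supremum of $|F(\lambda)-F(\lambda')|$ over pairs whose first $r$ power sums differ by at most $2h^{-1/5}$.

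Fix $\eta\in(0,1)$ and a vector $a\in\mathbb R^r$ with distinct positive entries summing to $\eta/2$. The map $(p_1,\dots,p_r)$ has an invertible Vandermonde Jacobian at $a$. For large $h$ and any such pair, there is thus a positive vector $a'$ with sum at most $\eta$ and
$$p_j(a')=p_j(a)+(1-\eta)^j\big(p_j(\lambda)-p_j(\lambda')\big),\qquad j\le r.$$
After sorting, $((1-\eta)\lambda,a)$ and $((1-\eta)\lambda',a')$ belong to $\Lambda$ and have the same $p_1,\dots,p_r$. They are within $\eta$ of $\lambda$ and $\lambda'$ respectively. Hence $|F(\lambda)-F(\lambda')|\le2\omega_r(F)+O(\eta)$. Since $F$ is bounded and $\eta$ is arbitrary, Theorem 1(a) follows. ∎

## D Evaluating the Steps

We prove Theorem 2. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. We use $T_\ell(1+u)\ge\frac12(1+\sqrt u)^\ell$ for $u\ge0$, and $|T_\ell(u)|\le(2|u|)^\ell$ for $|u|\ge1$.

**Lower bound.** Define $b>1$ by $T_r(2b-1)=r$, so that $b-1\ge\log^2r/(4r^2)$. Interpolate at the extremal points $z_0,\dots,z_r\in[0,1]$ of $T_r(2x-1)$. This gives weights $w_i$ such that $Q(b)=\sum_iw_iQ(z_i)$ whenever $\deg Q\le r$. The weights alternate in sign, so $\sum_i|w_i|=T_r(2b-1)=r$. Put $G(x)=k\sum_iw_i\mathbf 1_{x<z_i}$. If also $Q(0)=0$, then $kQ(b)=\int_0^1Q'G$.

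We make $G$ integer valued by Markov's classical argument [16]. The vectors $(\int_0^1\psi x^j)_{j=0}^r$, for measurable $\psi:[0,1]\to[0,1]$, form a compact convex set. Among the $\psi$ whose moments of orders $0,\dots,r-1$ equal those of $G-\lfloor G\rfloor$, maximize the moment of order $r$. The maximizer gives a boundary point, so it maximizes $\int\psi P$ for some nonzero polynomial $P$ of degree at most $r$. Thus $\psi=\mathbf 1_{P>0}$ almost everywhere.

The integer-valued function $\lfloor G\rfloor+\psi$, extended by zero beyond $1$, has jumps of total size at most $kr+2r+2$ on $(0,1]$. Its upward and downward jumps define multisets $\mathcal A,\mathcal B\subset(0,1]$ with
$$kb^j+\sum_{x\in\mathcal A}x^j=\sum_{x\in\mathcal B}x^j\qquad(1\le j\le r).$$
Add $k$ copies of $b$ to $\mathcal A$, add $k+1$ copies of $1$ to both multisets, and divide all entries by $7kr$. The resulting spectra lie in $\Lambda$ and have the same $p_1,\dots,p_r$. Both $\lambda_k$ and $\gamma_k$ differ between them by
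$$\frac{b-1}{7kr}\ge\frac{\log^2r}{28kr^3}.$$

**Upper bound.** It suffices to treat $\lambda_k$, with $r$ large in terms of $k$. Let $\lambda,\lambda'$ have the same $p_1,\dots,p_r$, and pad them with zeros to a common finite length. Put $a=\lambda_k'$ and $\epsilon=\lambda_k-a$. We may assume $\epsilon\ge r^{-3}$.

Fewer than $4/\epsilon$ entries of the two spectra exceed $\epsilon/2$. So some $x_0\in(a+\epsilon/2,a+\epsilon)$ is at distance at least $\zeta=\epsilon^2/20\ge r^{-7}$ from all entries. We claim that every real polynomial $q$ with only real roots and $2\deg q+1\le r$ satisfies
$$\zeta\,q(x_0)^2\le\max_iq(\lambda_i')^2.\tag{7}$$

To prove this, assume $q(x_0)\ne0$, and put
$$Q(x)=xq(x)^2,\qquad S(z)=\sum_i\Big(\frac1{z-\lambda_i}-\frac1{z-\lambda_i'}\Big).$$
Since $(Q(z)-Q(x))/(z-x)$ is a polynomial in $x$ of degree less than $r$,
$$Q(z)S(z)=\sum_i\frac{Q(\lambda_i)}{z-\lambda_i}-\sum_i\frac{Q(\lambda_i')}{z-\lambda_i'}.$$
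The numerators are nonnegative, and in each sum they total the same number $\sigma\le\max_iq(\lambda_i')^2$. On the line $z=x_0+\mathrm iy$ we have $|q(z)|\ge|q(x_0)|$, because the roots are real. Hence
$$|S(z)|\le\frac{2\sigma}{q(x_0)^2(\zeta^2+y^2)}.$$
At least $k$ entries of $\lambda$ exceed $x_0$, while at most $k-1$ entries of $\lambda'$ do. Since $S(z)=O(|z|^{-2})$, the residue theorem gives $1\le\frac1{2\pi}\int|S|\,dy\le\sigma/(\zeta q(x_0)^2)$. This proves (7).

Apply (7) to $q(x)\prod_{i<k}(x-\lambda_i')$. For every real-rooted $q$ of degree at most $r/3$, we get
$$|q(x_0)|\le r^{7k}\max_{i\ge k}|q(\lambda_i')|.\tag{8}$$
The entries on the right lie in $[0,a]$, and the choice $q(x)=x$ shows that $a>0$. Put $\alpha=ar\le r$, and let $\alpha_0$ be a large absolute constant.

*Case $\alpha\le\alpha_0$.* Take $q(x)=T_{\lfloor r/3\rfloor}(2x/a-1)$. Then (8) gives $T_{\lfloor r/3\rfloor}(1+\epsilon/a)\le r^{7k}$. Hence $\epsilon\lesssim_k a\log^2r/r^2\lesssim\log^2r/r^3$.

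*Case $\alpha>\alpha_0$.* Let $w=\alpha^{-2}$, $\ell=\lceil r/\sqrt\alpha\rceil$ and $J=\{i:a/2<\lambda_i'<(1-w)a\}$, so that $|J|\le2r/\alpha$. Take
$$q(x)=x^{\lfloor r/6\rfloor}\,T_\ell\Big(1+\frac{2(x-a)}{aw}\Big)\prod_{i\in J}(x-\lambda_i').$$
For large $\alpha_0$ its degree is at most $r/3$. It vanishes at the entries indexed by $J$. On $[0,a/2]$,
$$\frac{|q(x)|}{|q(x_0)|}\le2^{-\lfloor r/6\rfloor}(4/w)^{\ell}w^{-|J|}\le2^{-\lfloor r/6\rfloor}(4\alpha^2)^{4r/\sqrt\alpha}\le2^{-r/10}<r^{-7k}.$$
On $[(1-w)a,a]$, the same ratio is at most $1/T_\ell(1+\epsilon/(aw))$. So (8) forces $T_\ell(1+\epsilon/(aw))\le r^{7k}$. Since $\ell\ge\sqrt r\gg\log r$, we conclude that
$$\epsilon\lesssim_k\frac{aw\log^2r}{\ell^2}\le\frac{\log^2r}{r^3}.\qquad∎$$

## E Nearly Low Rank Data and Uniform Projections

**Proof of Corollary 3.** For the upper bound, estimate $p_1,\dots,p_k$ as in Appendix C. They are within $\tau$ of the power sums of the top $k$ eigenvalues. By Newton's identities, the map from sorted vectors in $[0,1]^k$ to their first $k$ power sums is injective. By compactness its inverse is uniformly continuous, which gives the claim.

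For the lower bound, let $\lambda$ be a probability vector with $k$ distinct positive entries. Let $\lambda'$ consist of the roots of $\prod_{i\le k}(x-\lambda_i)-c$, for a small $c\ne0$. The two spectra have the same $p_1,\dots,p_{k-1}$ and different $\gamma_k$. Use the instance (1) with $K=k$ and $r=k-1$. By the Eckart–Young theorem, its eigenvalues beyond the $k$th sum to at most $2\eta+o_P(1)$. The proof of Theorem 1(b) therefore applies once $\eta<\tau/3$. ∎

**Proof of Proposition 4.** We use a standard second moment argument, as in [17]. The observations are equivalent to $(A_t,A_t^Tx_t)$ with standard Gaussian $A_t$. Draw independent uniform unit vectors $w_1,\dots,w_K$, and let the $x_t$ be independent and uniform on $\{\pm w_i\}$.

Temporarily replace the measurements by $\theta A_t^Tx_t+\sqrt{1-\theta^2}\,g_t$, with $0<\theta<1$ and standard Gaussian $g_t$. Let $P_0$ be the law under which all $A_t$ and $y_t$ are independent standard Gaussians. By Mehler's formula, the one-sensor likelihood ratios of two unit vectors with inner product $u$ have inner product $(1-\theta^2u)^{-m}$ in $L^2(P_0)$. Averaging over signs gives at most
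$$\tfrac12\big[(1-u)^{-m}+(1+u)^{-m}\big]\le(1-u^2)^{-m}\cosh(mu)\le(1-u^2)^{-2m^2}.$$
Apply Jensen's inequality to the average over pairs of labels. For independent uniform unit vectors, $u^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. So the second moment of the full likelihood ratio is at most
$$\mathbb E(1-u^2)^{-2m^2n}=\frac{B(\frac12,\frac{d-1}2-2m^2n)}{B(\frac12,\frac{d-1}2)},$$
which tends to one when $n\ll d$.

This bound is uniform in $\theta$, and total variation is lower semicontinuous under weak convergence. Letting $\theta\to1$, we find that for every fixed $K$ the law of the actual observations is within $o(1)$ of $P_0$.

The eigengap $\gamma_k$ tends to $1/k$ when $K=k$ and to $0$ when $K=k+1$. Le Cam's argument gives the lower bound $1/(2k)$, and the constant guess attains it because $0\le\gamma_k\le1/k$. Comparing $K=1$ with large $K$ gives the value $1/2$ for $\lambda_1$ in the same way. ∎
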